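# Weak Metrics for Nearest-neighbor Entropy Estimation of Markov Measures: Constructions and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias of the nearest-neighbor entropy estimator of Timofeev and Kaltchenko is studied over all weak metrics that are bi-Lipschitz equivalent to the standard one. The alphabet and the number of neighbors are fixed. For each $\varepsilon>0$, a single metric is constructed which makes the estimator consistent for all Markov measures with transition probabilities at least $\varepsilon$, uniformly for each fixed order. The logarithm of its bi-Lipschitz constant is $O(\varepsilon^{-1}\log(1/\varepsilon))$. It is shown that the order $1/\varepsilon$ is necessary, even if the metric is chosen with knowledge of the measure. With such knowledge and no bound on the constant, the bias can be made exactly zero for every irreducible Markov measure of positive entropy. For the symmetric binary Bernoulli measure, no true metric of this class is asymptotically unbiased. Among the asymptotically unbiased ones that depend only on the mismatch positions, the least constant in the triangle inequality is $e/2$.

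## 1. Introduction

This paper asks how much of the bias of a nearest-neighbor entropy estimator can be removed by choosing the metric. The data are $n+1$ independent sequences from a stationary source of entropy $h$. The estimator $\eta_n^{(k)}$ of $1/h$ compares the distances from each sequence to its $k$th and $(k+1)$st neighbors. It was introduced in [11] as a modification of Grassberger's estimator [5]. Its variance is small [6, 15], so its accuracy is decided by its bias.

For the standard metric and Markov measures, the bias was found by Timofeev [12]. It tends to zero when the logarithms of the transition probabilities are incommensurable, and it oscillates periodically in $\log n$ otherwise. The limiting bias is therefore discontinuous in the parameters of the source. Digital trees show a similar dependence on arithmetic [4].

To overcome this, Timofeev and Kaltchenko [15] introduced a family of weak metrics, for which the triangle inequality holds only up to a constant. The family is indexed by a monotone function $\lambda$. They found a $\lambda$ that gives zero bias for the symmetric Bernoulli measure and left the general case for later work. Subsequent papers treat the symmetric measure further [16], select the metric so as to reduce the bias [13], and obtain unbiased estimators for a special Bernoulli measure by replacing the logarithm of the distance with an auxiliary function [14]. As far as we know, none of them removes the oscillation for Markov measures in general.

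We keep the estimator, and we keep the requirement that the metric be bi-Lipschitz equivalent to the standard one, with some constant $e^D$. The metrics of [15] have $D\le1$. Our main result determines, up to a logarithmic factor, the value of $D$ needed to remove the asymptotic bias for all Markov measures with transition probabilities at least $\varepsilon$. For a fixed alphabet and small $\varepsilon$, it lies between $c_1\varepsilon^{-1}$ and $c_2\varepsilon^{-1}\log(1/\varepsilon)$. The upper bound is given by one metric that knows neither the measure nor its order. The lower bound is given by one measure that defeats every metric with a smaller $D$, and in particular every choice of $\lambda$.

The remaining sections are arranged as follows.

- Section 2 fixes the notation and the classes of measures.
- Section 3 constructs a distance whose balls have measure exactly equal to their radius, and derives weak metrics from it.
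- Section 4 gives criteria for zero and for vanishing bias, and bounds the variance.
- Section 5 characterizes the regular measures that have an exactly unbiased metric. They include all irreducible Markov measures of positive entropy. It then constructs the universal metric.
- Section 6 proves the lower bounds for $D$ and for the constant in the triangle inequality.

## 2. Notation and Definitions

Let $A=\{0,\dots,q-1\}$, $q\ge2$, and $\Omega=A^{\mathbb N}$. For a word $w$, we write $[w]$ for its cylinder and $\mu(w)$ for the measure of $[w]$. The prefix of $x$ of length $j$ is $x_1^j$, and $L(x,y)$ is the length of the longest common prefix of $x$ and $y$. Logarithms are natural. The letter $C$ denotes constants that may change from line to line.

A probability measure $\mu$ on $\Omega$, stationary or not, is **$(\varepsilon,\ell)$-regular** if

- for every word $w$ and letter $a$, either $\mu(wa)=0$ or $\mu(wa)\ge\varepsilon\mu(w)$;
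- $\mu(wv)\le\mu(w)/e$ for all words $w,v$ with $|v|=\ell$.

It is *regular* if this holds for some $\varepsilon>0$ and $\ell$. Put $b=\log(1/\varepsilon)$. For $x$ in the support of $\mu$, and for $\xi$ with law $\mu$, define
$$I_j(x)=-\log\mu(x_1^j),\qquad N_x(u)=\#\{j\ge1:I_j(x)<u\},\qquad U(u)=\mathsf E N_\xi(u).$$
Regularity gives $0\le I_{j+1}-I_j\le b$ and $I_{j+\ell}-I_j\ge1$. Hence, for $u,s\ge0$,
$$s/b-1\le N_x(u+s)-N_x(u)\le\ell(s+1).\tag{1}$$
The upper bound holds for negative $u$ as well. If $\mu$ is also stationary, its entropy $h=\lim\mathsf EI_j(\xi)/j$ lies in $[1/\ell,b]$.

Let $\mathcal M(\varepsilon,d)$ be the set of stationary Markov measures of order at most $d$ whose transition probabilities are all at least $\varepsilon$. Put $\mathcal M(\varepsilon)=\bigcup_d\mathcal M(\varepsilon,d)$. These measures are $(\varepsilon,\lceil1/\varepsilon\rceil)$-regular.

**Lemma 2.1.** *A stationary irreducible Markov measure of finite order with $h>0$ is regular, and*
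$$R(\mu):=\sup_{u>0}|U(u)-u/h|<\infty.$$
*Moreover, $R$ is bounded on each $\mathcal M(\varepsilon,d)$.*

*Proof.* Let $Z_j$, $j\ge d$, be the state formed by the last $d$ letters of $\xi_1^j$. The conditional probabilities of letters take finitely many values, which gives the first condition of regularity. A closed path of forced transitions would make $h=0$. So stretches of forced transitions have bounded length, which gives the second condition.

Let $P$ be the transition matrix and $H(z)$ the entropy of the transition from $z$. Solve $\psi-P\psi=H-h$. Then $I_j-jh+\psi(Z_j)$, $j\ge d$, is a martingale. Stop it at the bounded time $\max\{d,N_\xi(u)+1\}$, at which $|I_j-u|\le(d+1)b$. This bounds $|hU(u)-u|$ in terms of $d$, $b$ and $\max|\psi|$.

On $\mathcal M(\varepsilon,d)$, all entries of $P^d$ are at least $\varepsilon^d$. Hence $\psi=\sum_{i\ge0}P^i(H-h)$ is uniformly bounded. ∎

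**Problem Statement.** Given independent points $\xi_0,\dots,\xi_n$ with a common stationary law $\mu$, determine which weak metrics remove the bias of the estimator (3) below.

## 3. Metrics on Sequence Spaces

The standard metric is $\rho_0=e^{-L}$. We call $\rho=e^{-\alpha}$ **$D$-admissible** if $\alpha$ is a symmetric Borel function, $\alpha(x,x)=\infty$, and
$$|\alpha(x,y)-L(x,y)|\le D\qquad(x\ne y).$$
It is *admissible* if this holds for some $D$. Such a $\rho$ is a weak metric: there is a least constant $K(\rho)\le e^{2D}$ for which
$$\rho(x,z)\le K(\rho)\,\bigl(\rho(x,y)+\rho(y,z)\bigr).$$

The metrics of [15] are given by $\alpha(ax,ay)=1+\alpha(x,y)$ and $\alpha(ax,a'y)=\lambda(\alpha(x,y))$ for $a\ne a'$, where $0\le\lambda\le1$. They are all $1$-admissible.

Macías and Segovia [7] showed that a space of homogeneous type has a quasi-distance whose balls have measure comparable to their radius. We need a version with equality.

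**Proposition 3.1.** *Let $\nu$ be $(\varepsilon,\ell)$-regular with support $S$, let $I_j$ refer to $\nu$, and put $c=2\log(12/\varepsilon)$. There is a symmetric Borel function $\beta:S\times S\to[0,\infty]$, infinite exactly on the diagonal, with the following properties.*

*(a) $\nu\{y:\beta(x,y)\ge u\}=e^{-u}$ for all $x\in S$ and $u\ge0$.*

*(b) $|\beta(x,y)-I_{L(x,y)}(x)|\le c$ for $x\ne y$.*

*(c) If $x\neq y$, $s\ge1$, and $x',y'\in S$ agree with $x,y$ respectively in the first $L(x,y)+s$ letters, then $|\beta(x,y)-\beta(x',y')|\le Ce^{-s/\ell}$. Here $C$ depends only on $\varepsilon$ and $\ell$.*

*Proof.* Put $\Lambda=12/\varepsilon$. For $j\ge0$, cut each $x\in S$ at its shortest prefix of measure at most $\Lambda^{-j}$. This gives nested finite partitions $\mathcal P_j$ of $S$, with $\mathcal P_0=\{S\}$. The blocks of $\mathcal P_j$ have measures in $(\varepsilon\Lambda^{-j},\Lambda^{-j}]$. Put $r_{-1}=1$ and $r_j=3\Lambda^{-j-1}$ for $j\ge0$.

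Consider a block of $\mathcal P_j$ of measure $P$. Let $p_1,p_2,\dots$ be the measures of the blocks of $\mathcal P_{j+1}$ inside it, and write $r=r_j$. Then $\varepsilon P/4\le r\le P/4$ and $p_i\le r/3\le P/12$. Define
$$\kappa_i=\frac{p_i}{P-2p_i},\qquad\sigma=\frac{\sum_i\kappa_i(r-p_i)}{1+\sum_i\kappa_i},\qquad a_i=\frac{r-p_i-\sigma}{P-2p_i}.$$
Since $\sum\kappa_i\le6/5$, we have $0\le\sigma\le6r/11$, and so $\varepsilon/33\le a_i\le3/10$. The definition of $\sigma$ gives $\sum a_ip_i=\sigma$. Therefore
$$p_i+\sum_{l\ne i}(a_i+a_l)p_l=p_i+a_i(P-2p_i)+\sigma=r_j.\tag{2}$$

For $x\ne y$, let $j$ be the last index at which $x$ and $y$ share a block. Let $V\ni x$ and $V'\ni y$ be their blocks in $\mathcal P_{j+1}$, with weights $a_V$ and $a_{V'}$ as above. Let $W(r;x,y)$ be the function of $r\in[0,1]$ that equals

- $0$ for $r\le r_{j+1}$,
- $a_V+a_{V'}$ at $r=r_j$,
- $1$ for $r\ge r_{j-1}$,

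and is linear on the two intervals in between. By (2), the identity $\int W(r;x,y)\,d\nu(y)=r$ holds at every $r=r_i$. By linearity it holds for all $r$.

Let $H_V(x)$ be the $\nu(\cdot\mid V)$-measure of the points that lexicographically precede $x$. Since $\nu$ has no atoms, $H_V$ is uniform on $[0,1]$ under $\nu(\cdot\mid V)$. Put
$$\theta(x,y)=2\operatorname{dist}\bigl(H_V(x)+H_{V'}(y),\mathbb Z\bigr).$$
Let $\delta(x,y)$ be the unique $r\in[r_{j+1},r_{j-1}]$ with $W(r;x,y)=\theta(x,y)$. Put $\delta(x,x)=0$ and $\beta=-\log\delta$. The construction is symmetric in $x$ and $y$.

For fixed $x$, the blocks $V'$ that arise partition $S\setminus\{x\}$. On each of them, $W(r;x,\cdot)$ is constant and $\theta(x,\cdot)$ is uniform. Thus $\nu\{y:\delta(x,y)\le r\}=\int W\,d\nu=r$, which is (a).

The common prefix of $x$ and $y$ has measure in $(\Lambda^{-j-1},\Lambda^{-j}]$, while $3\Lambda^{-j-2}\le\delta\le3\Lambda^{-j}$. This gives (b).

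For bounded $s$, (c) follows from (b). For larger $s$, regularity shows that $x'\in V$ and $y'\in V'$, and that $H_V$ and $H_{V'}$ change by at most $Ce^{-s/\ell}$. Finally, the map $\theta\mapsto\log\delta$ is Lipschitz with a constant depending only on $\varepsilon$, because $2\varepsilon/33\le a_V+a_{V'}\le3/5$ and $r_{j-1}/r_{j+1}\le\Lambda^2$. ∎

The function $\beta$ measures closeness in units of information. The next lemma converts it into letters.

**Lemma 3.2.** *In the setting of Proposition 3.1, let $g_x:[0,\infty)\to\mathbb R$, $x\in S$, be nondecreasing functions, Borel in $x$, with a common Lipschitz constant. Suppose that*

*(i) $|g_x(u)-N_x(u)|\le D_0$;*

*(ii) $g_x(u)=g_y(u)$ whenever $u-c\le I_{L(x,y)}(x)$.*

*Put $\alpha(x,y)=g_x(\beta(x,y))$ for distinct $x,y\in S$, and $\alpha=L$ for all other pairs. Then $e^{-\alpha}$ is $D$-admissible with $D=D_0+\ell(2c+1)$. Also, $\alpha$ has property (c), with another constant.*

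*Proof.* Symmetry follows from (b) and (ii). Write $L=L(x,y)$. Both $L$ and $N_x(\beta(x,y))$ lie between $N_x(I_L-c)$ and $N_x(I_L+c)$. So (1) and (i) give the value of $D$. In the situation of (c), condition (ii) gives $\alpha(x',y')=g_x(\beta(x',y'))$, and $g_x$ is Lipschitz. ∎

## 4. Nearest-neighbor Statistics

Let $\alpha_{j,(k)}$ be the $k$th largest of the numbers $\alpha(\xi_j,\xi_i)$, $i\ne j$. For $1\le k<n$, the estimator of [11, 15] is
$$\eta_n^{(k)}=\frac{k}{n+1}\sum_{j=0}^n\bigl(\alpha_{j,(k)}-\alpha_{j,(k+1)}\bigr).\tag{3}$$

Let $\mu$ be stationary and $(\varepsilon,\ell)$-regular, and let $\rho$ be $D$-admissible. For $u>0$ define
$$F_x(t)=\mu\{y:\alpha(x,y)>t\},\qquad\tau_x(u)=\sup\{t:F_x(t)>e^{-u}\},\qquad T(u)=\mathsf E\tau_\xi(u).$$
When $\alpha=L$, we have $\tau_x=N_x$. Therefore, in general,
$$|\tau_x(u)-N_x(u)|\le D,\qquad 0\le T(u+s)-T(u)\le\ell(s+1)+2D.\tag{4}$$

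Let $X_{(1)}>\dots>X_{(n)}$ be the order statistics of $n$ independent standard exponential variables. If $X$ is standard exponential, then $\tau_x(X)$ has the law of $\alpha(x,\xi)$. This gives the following form of the integral formula of [11, 15]:
$$\mathsf E\eta_n^{(k)}=k\,\mathsf E\bigl[T(X_{(k)})-T(X_{(k+1)})\bigr]=\int_{(0,\infty)}\varphi_{n,k}(u)\,dT(u).\tag{5}$$
Here $\varphi_{n,k}(u)=k\binom nk e^{-ku}(1-e^{-u})^{n-k}$, which has Lebesgue integral $1$.

**Proposition 4.1.**

*(a) If $T(u)-u/h$ is constant, then $\mathsf E\eta_n^{(k)}=1/h$ for all $1\le k<n$. Conversely, if this equality holds for one $k$ and all large $n$, then $T(u)-u/h$ is constant.*

*(b) For fixed $k$, we have $\mathsf E\eta_n^{(k)}\to1/h$ if and only if*
$$T(u+s)-T(u)\to s/h\quad(u\to\infty)\quad\text{for every }s>0.\tag{6}$$
*If, for each $s$, (6) holds uniformly over a family of stationary $(\varepsilon,\ell)$-regular measures, then the bias tends to zero uniformly over that family.*

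*Proof.* (a) The first claim follows from (5). For the converse, suppose the equality holds for $n\ge n_0$. The finite signed measure $\varphi_{n_0,k}\,(dT-du/h)$ then annihilates all polynomials in $1-e^{-u}$, so it is zero.

(b) The variable $k(X_{(k)}-X_{(k+1)})$ is standard exponential and independent of $X_{(k+1)}$, which tends to infinity in probability. Sufficiency of (6) now follows from (4), (5) and dominated convergence. Applying the same argument to an arbitrary sequence of measures $\mu_n$ from the family gives the uniform version.

For necessity, note that the translates of $dT$ are vaguely precompact by (4). Let $\omega$ be the limit of $dT(u_i+\cdot)$ for some $u_i\to\infty$. The function $\varphi_{n,k}(\log n+v)$ converges locally uniformly to
$$\varphi(v)=\exp(-kv-e^{-v})/(k-1)!,$$
and for $n\ge2k$ it is bounded by $\exp(-kv-e^{-v}/2)$. Taking $n=\lfloor e^{u_i+a}\rfloor$ in (5), we get $\int\varphi(v-a)\,d\omega(v)=1/h$ for every real $a$.

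The Fourier transform of $\varphi$ is $\Gamma(k+it)/(k-1)!$, which has no zeros. By Wiener's theorem [9, Ch. 9], a bounded continuous function whose convolution with such a kernel vanishes is zero. Apply this to the convolution of $\omega-dv/h$ with a test function. We obtain $\omega=dv/h$, and (6) follows. ∎

We call $\rho$ **asymptotically unbiased** for $\mu$ if $\mathsf E\eta_n^{(k)}\to1/h$. By (b), this does not depend on the fixed $k$. Condition (6) also shows that the jumps of $T$ must tend to zero as $u\to\infty$.

We next pass to finite strings, for a metric given by Lemma 3.2. Fix an infinite extension of each word of length $m$, lying in $S$ when possible. Let $x^*$ be the extension of $x_1^m$, and put
$$\alpha^{(m)}(x,y)=\min\{m,\alpha(x^*,y^*)\}.$$
Let $\eta_n^{(k,m)}$ be (3) with $\alpha^{(m)}$ in place of $\alpha$. It reads only $m$ letters of each sequence.

**Lemma 4.2.** *Let $\rho$ be given by Lemma 3.2, and let $\mu$ be $(\varepsilon,\ell)$-regular with support in $S$. If $m\ge4\ell\log n$, then*
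$$|\mathsf E\eta_n^{(k,m)}-\mathsf E\eta_n^{(k)}|\le Ck/n,\qquad\operatorname{Var}\eta_n^{(k,m)}\le Ck^4m^4/n,$$
*where $C$ depends only on $\rho,q,\varepsilon,\ell$.*

*Proof.* We may assume $m\ge2D+2$, since otherwise $n$ is bounded. We always have $|\alpha^{(m)}-\min(L,m)|\le D$.

If $L\le m/2$, property (c) gives $|\alpha^{(m)}-\alpha|\le Ce^{-m/(2\ell)}$. Otherwise the difference is at most $2D+(L-m)_+$. Since $\mathsf P\{L(\xi_0,\xi_1)\ge j\}\le e^{1-j/\ell}$, the mean absolute difference for one pair is at most $Ce^{-m/(2\ell)}\le Cn^{-2}$. Order statistics are $1$-Lipschitz in the maximum norm, so the first bound follows.

For the variance we adapt the bounded-differences argument of [15]. Replace $\xi_i$ by another point. The $j$th summand of (3), $j\ne i$, can change only if the following holds with $x$ equal to the old or the new value of $\xi_i$: at most $k$ indices $l\ne i,j$ satisfy
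$$\alpha^{(m)}(\xi_j,\xi_l)\ge\alpha^{(m)}(\xi_j,x).$$
Put $s=\min\{L(x,\xi_j)+\lceil2D\rceil,m\}$. Every point that shares $s$ letters with $\xi_j$ satisfies this inequality. So the cylinder of these $s$ letters contains at most $k+1$ sample points other than $\xi_i$.

For a given $x$, at most $(m+1)q^{\lceil2D\rceil}$ cylinders arise in this way. Thus at most $Ckm$ summands change, each by at most $m+D$, and the estimator changes by at most $Ck^2m^2/n$. A function of independent variables that changes by at most $c_i$ with the $i$th variable has variance at most $\frac14\sum c_i^2$ [2, 8]. This gives the second bound. ∎

## 5. Entropy Estimator

We first allow the metric to depend on the measure, as it does in the unbiased example of [15].

**Theorem 5.1.** *Let $\mu$ be stationary and $(\varepsilon,\ell)$-regular. The following are equivalent.*

1. *Some admissible metric gives $\mathsf E\eta_n^{(k)}=1/h$ for all $1\le k<n$.*
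2. *Some admissible metric gives this equality for one $k$ and all large $n$.*
3. *$R(\mu)=\sup_{u>0}|U(u)-u/h|<\infty$.*

*These conditions hold for every irreducible Markov measure of finite order and positive entropy. When they hold, the metric in condition 1 can be chosen so that, for fixed $k$ and $m=\lceil4\ell\log n\rceil$,*
$$\mathsf E\bigl(\eta_n^{(k,m)}-1/h\bigr)^2=O(n^{-1}\log^4n).$$

*Proof.* Clearly condition 1 implies condition 2. Condition 2 implies condition 3 by Proposition 4.1(a), since $|T-U|\le D$.

Assume condition 3 and apply Proposition 3.1 with $\nu=\mu$. Put $M=2b(1+2R)$ and
$$g_x(u)=\frac uh+\frac1M\int_{u-c-M}^{u-c}\bigl(N_x(v)-U(v)\bigr)\,dv.$$
By (1) and condition 3, these functions are uniformly Lipschitz and $g_x-N_x$ is uniformly bounded. For $v\le I_{L(x,y)}(x)$ we have $N_x(v)=N_y(v)$, which gives condition (ii) of Lemma 3.2.

To check monotonicity, let $s\le M$ be the length of the positive part of the interval of integration. Across this interval $N_x$ grows by at least $s/b-1$, and $U$ grows by at most $s/h+2R$. Since $h\le b$, for almost all $u$ we have
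$$g_x'(u)\ge\frac1h+\frac{s/b-s/h-1-2R}{M}\ge\frac1b-\frac{1+2R}M=\frac1{2b}.$$
So Lemma 3.2 gives an admissible metric. As $g_x$ is continuous and strictly increasing, Proposition 3.1(a) shows that $\tau_x=g_x$. Hence $T(u)=\mathsf Eg_\xi(u)=u/h$, and condition 1 follows.

The remaining claims follow from Lemmas 2.1 and 4.2. ∎

We now remove the dependence on the measure.

**Theorem 5.2.** *Let $0<\varepsilon\le1/q$ and $\ell=\lceil1/\varepsilon\rceil$. There is a $D$-admissible metric, depending only on $q$ and $\varepsilon$, with*
$$D\le50\,\varepsilon^{-1}\log(1/\varepsilon),$$
*such that for all fixed $d$ and $k$, with $m=\lceil4\ell\log n\rceil$,*
$$\sup_{\mu\in\mathcal M(\varepsilon,d)}\bigl|\mathsf E\eta_n^{(k)}-1/h\bigr|\to0,\qquad\sup_{\mu\in\mathcal M(\varepsilon,d)}\mathsf E\bigl(\eta_n^{(k,m)}-1/h\bigr)^2\to0.$$

The period of the oscillation is discontinuous in $\mu$, so we do not try to estimate it. We use instead the number
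$$M_\mu=-\log\mu(0\mid0^d).$$
It is continuous in $\mu$, and it is a multiple of the period whenever there is one. The metric estimates $M_\mu$ from the common prefix of its two arguments and averages over a window of that length.

*Proof.* **Step 1. The metric.** For a nonempty word $w$, put $d(w)=\lfloor\sqrt{\log|w|}\rfloor$. For $z\in A^{d(w)}$, take the empirical distribution of the letters that follow $z$ in $w$, or the uniform distribution if there are none. Let $p_w(\cdot\mid z)$ be its Euclidean projection onto the set of probability vectors with all entries at least $\varepsilon$.

Define a measure $\nu$ with a uniform first letter, and numbers $M(w)$, by
$$\nu(a\mid w)=p_w\bigl(a\mid\text{last }d(w)\text{ letters of }w\bigr),\qquad M(w)=-\log p_w\bigl(0\mid0^{d(w)}\bigr).$$
Then $\nu$ is $(\varepsilon,\ell)$-regular with full support, and $\varepsilon\le M(w)\le b$. We write $\hat I_j,\hat N_x$ for the quantities defined by $\nu$, and keep $I_j,N_x,U$ for $\mu$.

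Take $\beta$ from Proposition 3.1 for $\nu$. With $\chi(t)=\min\{1,\max\{0,t\}\}$, put
$$g_x(u)=\sum_{i\ge1}\chi\!\left(\frac{u-c-\hat I_i(x)}{M(x_1^i)}\right).$$
These functions are nondecreasing and, by (1), uniformly Lipschitz. Only terms with $\hat I_i<u-c$ are nonzero, which gives condition (ii) of Lemma 3.2. Also,
$$\hat N_x(u-c-b)\le g_x(u)\le\hat N_x(u).$$
Lemma 3.2 therefore gives a $D$-admissible metric with $D=\ell(3c+b+2)$. Since $\ell\le3/(2\varepsilon)$ and $b\ge\log2$, we have $D\le50b/\varepsilon$.

**Step 2. Prediction.** Fix $d$, an integer $s$, and $\gamma>0$. Consider the event that, for all $j\ge j_0$, every word $w=\xi_1^jv$ with $|v|\le s$ satisfies
$$\max_a\left|\log\frac{\nu(a\mid w)}{\mu(a\mid w)}\right|\le\gamma,\qquad|M(w)-M_\mu|\le\gamma.\tag{7}$$
We claim that its probability tends to $1$ as $j_0\to\infty$, uniformly on $\mathcal M(\varepsilon,d)$.

Let $d\le|z|\le\sqrt{\log(j+s)}$. Let $n(z)$ count the occurrences of $z$ in $\xi_1^{j-1}$, and let $n(za)$ count those of $za$ in $\xi_1^j$. The difference $n(za)-\mu(a\mid z)n(z)$ is a martingale in $j$ with increments bounded by $1$. By Azuma's inequality, it exceeds $j^{2/3}$ in absolute value with probability at most $2\exp(-j^{1/3}/2)$.

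By considering disjoint blocks, $n(z)$ stochastically dominates a binomial variable with parameters $\lfloor(j-1)/|z|\rfloor$ and $\varepsilon^{|z|}$. Its mean is $j^{1-o(1)}$. So, for large $j$, we have $n(z)\ge j^{5/6}$ except with probability at most $e^{-\sqrt j}$.

There are $j^{o(1)}$ pairs $(z,a)$, so these probabilities are summable in $j$, uniformly in $\mu$. Appending $v$ changes each count by at most $s$. The projection is a contraction that fixes $\mu(\cdot\mid z)$. Outside the exceptional events, it follows that $p_w(a\mid z)=\mu(a\mid z)+O(j^{-1/6})$. All these probabilities are at least $\varepsilon$, and the claim follows.

**Step 3. Comparison with a moving average.** Write $M=M_\mu$ and define
$$g_x^*(u)=\sum_{i\ge1}\chi\!\left(\frac{u-c-I_i(x)}M\right),\qquad T^*(u)=\mathsf Eg_\xi^*(u)=\frac1M\int_{u-c-M}^{u-c}U(v)\,dv.$$
We show that $T(u)-T^*(u)\to0$ uniformly on $\mathcal M(\varepsilon,d)$.

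Fix $0<\gamma\le1/3$ and let $u$ be large. Put
$$j=N_x(u)\ge u/b-1,\qquad\Delta_i=\hat I_i(x)-I_i(x),\qquad v=u+\Delta_j.$$
Then $I_j<u\le I_j+b$ and $\hat I_j<v\le\hat I_j+b$. By Proposition 3.1(b),(c), we can choose $s$, depending only on $\varepsilon$ and $\gamma$, with these properties:

- the set $\{\beta(x,\cdot)\ge v-3\}$ lies in $[x_1^{j-s}]$;
- $\beta(x,\cdot)\ge v+3$ on $[x_1^{j+s}]$;
- $\beta(x,\cdot)$ varies by at most $\gamma$ on each cylinder of length $j+2s$ outside $[x_1^{j+s}]$.

For $|t-v|\le2$, let $Y_t$ be the union of the cylinders of length $j+2s$ that meet $\{\beta(x,\cdot)\ge t\}$. Then
$$\{\beta(x,\cdot)\ge t\}\subset Y_t\subset\{\beta(x,\cdot)\ge t-\gamma\}\subset[x_1^{j-s}].$$

Suppose that $x$ lies in the event of Step 2, taken with $3s$ and $\gamma/(4s)$ in place of $s$ and $\gamma$, and with $j_0=\lfloor u/b\rfloor-1-s$. Every cylinder $Y\subset[x_1^{j-s}]$ of length $j+2s$ then satisfies
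$$|\log(\mu(Y)/\nu(Y))-\Delta_j|\le\gamma.$$
Use $Y_t$ for an upper bound and $Y_{t+\gamma}$ for a lower bound. By Proposition 3.1(a),
$$e^{\Delta_j-t-2\gamma}\le\mu\{y:\beta(x,y)\ge t\}\le e^{\Delta_j-t+2\gamma}\qquad(|t-v|\le1).$$
Taking $t=v\pm3\gamma$, we get $g_x(v-3\gamma)\le\tau_x(u)\le g_x(v+3\gamma)$.

It remains to compare $g_x(v)$ with $g_x^*(u)$. By regularity, there is $s_0$, depending only on $\varepsilon$, such that their $i$th terms both equal $1$ for $i<j-s_0$ and both vanish for $i>j+s_0$. We may take $s\ge s_0$. For $|i-j|\le s_0$, the event of Step 2 gives $|\Delta_i-\Delta_j|\le\gamma$ and $|M(x_1^i)-M|\le\gamma$. Since
$$v-\hat I_i=u-I_i-(\Delta_i-\Delta_j),$$
each such pair of terms differs by at most $C\gamma$. Thus $|\tau_x(u)-g_x^*(u)|\le C\gamma$ on this event, with $C$ independent of $\gamma$ and $\mu$.

The probability of the event tends to $1$ uniformly as $u\to\infty$. The difference $\tau_x-g_x^*$ is always bounded, by (1) and (4). This proves the assertion.

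**Step 4. The moving average does not oscillate.** We show that $T^*$ satisfies (6) uniformly on $\mathcal M(\varepsilon,d)$. The argument follows the compactness proof of the renewal theorem [3, Ch. XI].

Fix $s>0$ and take any $\mu_i\in\mathcal M(\varepsilon,d)$ and $u_i\to\infty$. Passing to a subsequence, assume that the transition probabilities converge to those of a measure $\mu$, with entropy $h$ and $M=M_\mu$.

For $z\in A^d$, let $\omega_{i,z}$ be the expected counting measure, under $\mu_i$, of the points $I_j-u_i$ with $j\ge d$ and $Z_j=z$. By (1), we may assume that $\omega_{i,z}\to\omega_z$ vaguely. All these measures are uniformly bounded on unit intervals.

Let $Q_{i,z}$ be the law of the increase of $I_j$ between successive visits to $z$. The Markov property gives
$$\omega_{i,z}=(\text{law of the first point})+\omega_{i,z}*Q_{i,z}.$$
Hitting times have uniformly geometric tails. So the first term tends vaguely to zero, and $Q_{i,z}$ converges weakly to the corresponding law $Q_z$ for $\mu$. Hence $\omega_z=\omega_z*Q_z$.

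The Choquet–Deny theorem [1] states that a bounded continuous solution of $f=f*Q$, with $Q$ a probability measure on $\mathbb R$, has every point of the support of $Q$ as a period. Applying it to convolutions with test functions, we see that every atom of $Q_z$ is a period of $\omega_z$.

Take a closed path from $z$ that passes through the state $0^d$, and the same path with one extra loop at $0^d$. The negative logarithms of their probabilities are sums of atoms of $Q_z$, and they differ by $M$. Therefore $\omega=\sum_z\omega_z$ has period $M$.

The uniform bound of Lemma 2.1 gives $\omega([0,t])=t/h+O(1)$. So $\omega$ has mass $M/h$ in each period. With $T_i^*$ denoting $T^*$ for $\mu_i$, we obtain
$$T_i^*(u_i+s)-T_i^*(u_i)\longrightarrow\frac1M\int_0^s\omega\bigl([t-c-M,t-c)\bigr)\,dt=\frac sh.$$
Since the sequences were arbitrary, the convergence is uniform.

Steps 3 and 4 give (6) for $T$, uniformly on $\mathcal M(\varepsilon,d)$. Proposition 4.1(b) and Lemma 4.2 complete the proof. ∎

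## 6. Lower Bounds

The results of this section concern the estimator (3) with an arbitrary fixed admissible metric. The metric may depend on the measure.

**Theorem 6.1.** *Let $0<\varepsilon\le2^{-q-5}$. There is a measure $\mu\in\mathcal M(\varepsilon)$ for which no $D$-admissible metric with $D\le2^{-q-5}/\varepsilon$ is asymptotically unbiased. In particular, no choice of $\lambda$ in [15] is asymptotically unbiased for $\mu$.*

*Proof.* Let $t$ be the largest integer with $2^{2-q-t}\ge\varepsilon$, and put $p=2^{t-4}$. Then $p\ge8$ and $D\le p/4$.

Let $\mu$ be the stationary version of a concatenation of independent blocks $0^Ga$, where $a\ne0$ is independent of $G$. The probabilities of the nonzero letters are powers of $1/2$, each at least $2^{2-q}$. The law $\pi$ of $G$ is
$$\pi_i=2^{-t}\ \ (0\le i<p),\qquad\pi_p=\tfrac12,\quad\pi_{p+1}=\tfrac14,\quad\pi_{p+2}=\tfrac18,\qquad\pi_{p+2+i}=2^{-4-i}\ \ (i\ge1).$$
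After a run of $i$ zeros, the next letter is nonzero with probability $\pi_i/\mathsf P\{G\ge i\}$. This lies in $[2^{-t},2/3]$ and equals $1/2$ for $i\ge p+3$. Thus $\mu\in\mathcal M(\varepsilon,p+3)$.

The mean block length $\bar g$ is at most $p+2\le5p/4$. Call the negative logarithm of the probability of a block its information. This is a multiple of $\log2$, its distribution has span exactly $\log2$, and its mean is $h\bar g$.

The stationary sequence begins with exactly $i$ zeros with probability $\mathsf P\{G\ge i\}/\bar g$. For $i<p$ we have $\mathsf P\{G\ge i\}\ge15/16$. So the event that the initial run is shorter than $p$ has probability at least $3/4$. Put $\gamma=\log(16/15)<0.065$. On this event, the value of $I_j$ at the end of every block lies in
$$\log\bar g+[0,\gamma]+(\log2)\mathbb Z.$$

Let $u_l=\log\bar g+l\log2$, and condition on such an initial block. By the arithmetic renewal theorem [3, Ch. XI], the probability that some block ends with $I_j\in[u_l,u_l+\gamma]$ tends to $\log2/(h\bar g)$ as $l\to\infty$.

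With probability $15/16$, the next block starts with $p$ zeros. In that case $I_j,\dots,I_{j+p}$ all lie in $[u_l,u_l+2\gamma]$, and (4) gives
$$\tau_x(u_l+0.13)-\tau_x(u_l)\ge p-2D\ge p/2.$$
Since $\tau_x$ is nondecreasing for every $x$, it follows that
$$\liminf_{l\to\infty}\bigl(T(u_l+0.13)-T(u_l)\bigr)\ge\frac p2\cdot\frac34\cdot\frac{15}{16}\cdot\frac{\log2}{h\bar g}>\frac{0.19}h.$$
This contradicts (6) with $s=0.13$. ∎

**Corollary 6.2.** *Let $D(\varepsilon)$ be the infimum of the $D$ for which one $D$-admissible metric is asymptotically unbiased for all of $\mathcal M(\varepsilon)$. For $\varepsilon\le2^{-q-5}$,*
$$2^{-q-5}\,\varepsilon^{-1}\le D(\varepsilon)\le50\,\varepsilon^{-1}\log(1/\varepsilon).$$
*No admissible metric is asymptotically unbiased for all Markov measures with positive transition probabilities.*

We turn to the triangle inequality. The source used in [15] already shows that it must fail.

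**Theorem 6.3.** *Let $\mu$ be the symmetric Bernoulli measure, and let $\rho$ be admissible and asymptotically unbiased for $\mu$.*

*(a) If $q=2$, then $K(\rho)>1.01$. In particular, $\rho$ is not a true metric.*

*(b) For any $q$, if $\rho(x,y)$ depends only on the set of positions where $x$ and $y$ differ, then $K(\rho)\ge e/2$. For $q=2$, equality holds for the unbiased metric of [15].*

*Proof.* (a) Suppose $K(\rho)\le1.01$. Let $B(x,r)$ be the open ball and put
$$f(x,r)=\mu(B(x,r))\,r^{-\log2}.$$
By admissibility, $f$ lies between two positive constants for $r\le1$. Call $(x,r)$ a *gap* if no $y$ satisfies $0.86r\le\rho(x,y)\le0.9r$.

If $(x,r)$ is not a gap, take such a $y$. The balls $B(x,0.76r)$ and $B(y,0.09r)$ are disjoint, since $1.01\cdot0.85<0.86$. They lie in $B(x,r)$, since $1.01\cdot0.99<1$. Also,
$$0.76^{\log2}+0.09^{\log2}>1.01.$$
Hence $f\le f(x,r)/1.01$ at one of the pairs $(x,0.76r)$ and $(y,0.09r)$. Repeating this step, we reach a gap in at most $J$ steps, where $J$ depends only on $D$.

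Given a word $w$ of length $j$, start at any point of $[w]$ with radius $e^{-j-D}$. All centers and balls then stay in $[w]$. We obtain a gap $(x,r)$ with $r\ge0.09^Je^{-j-D}$. Choose an integer $s$, depending only on $D$, such that points sharing $j+s$ letters are within distance $0.001r$.

Put $Y=B(x,0.86r)$. Points outside $Y$ are at distance more than $0.9r$ from $x$. The weak triangle inequality then shows that $Y$ is a union of cylinders of length $j+s$. It also shows that every $x'\in[x_1^{j+s}]$ satisfies
$$\rho(x',y)<0.87r\quad(y\in Y),\qquad\rho(x',y)>0.89r\quad(y\notin Y).$$
So $\tau_{x'}$ jumps by at least $\log(89/87)$ at $u=-\log\mu(Y)$.

Here $\mu(Y)=i2^{-j-s}$ with $1\le i\le2^s$. As $w$ varies, the points $x'$ form a set of measure $2^{-s}$, and a subset of measure at least $4^{-s}$ has a common value of $i$. Thus $T$ has a jump of at least $4^{-s}\log(89/87)$ at some $u\ge j\log2$. Since $j$ is arbitrary, this contradicts (6).

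(b) Write $K=K(\rho)$. On the group $\{0,1\}^{\mathbb N}$ with addition modulo $2$, put $\|g\|=\rho(0^\infty,g)$. Every distance is a value of $\|\cdot\|$, and
$$\|g+g'\|=\rho(g,g')\le K(\|g\|+\|g'\|).$$
The function $F_x$ does not depend on $x$, so $\tau_x=T$.

Fix $\zeta>1$. If no distance lies in $(r,\zeta r]$, then $T$ has a jump of at least $\log\zeta$, at a point that tends to infinity as $r\to0$. By (6), there is therefore $r_0>0$ such that each $0<r\le r_0$ admits a $g$ with $r<\|g\|\le\zeta r$.

Suppose that all elements of a subgroup $H$ of finite index have norm at most $r\le r_0$. Then this $g$ is not in $H$. The subgroup $H\cup(H+g)$ has half the index, and its elements have norm at most $K(1+\zeta)r$.

Start with $H=\{g:g_1=\dots=g_j=0\}$, of index $2^j$, and $r=e^{D-j}$. The index cannot be halved $j+1$ times, so
$$\bigl(K(1+\zeta)\bigr)^je^{D-j}>r_0.$$
Letting $j\to\infty$ and then $\zeta\to1$, we obtain $2K\ge e$.

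For $q=2$, the unbiased choice in [15] is $2^{-\lambda(t)}=\frac12+\frac12\,2^{-t}$. It gives
$$\rho(x,y)=\Bigl(\sum_{i:\,x_i\ne y_i}2^{-i}\Bigr)^{1/\log2}.$$
The sum is a true metric, so convexity gives $K\le2^{1/\log2-1}=e/2$. ∎

The constants in Theorem 6.3 refer to the normalization $\rho_0=e^{-L}$ used in [15]. Raising a metric to a power only rescales the estimator, but it changes both the bi-Lipschitz class and the triangle constant.

## 7. Conclusion

Weak metrics can remove the asymptotic bias of the nearest-neighbor estimator for all Markov measures with transition probabilities at least $\varepsilon$. One metric suffices, and the convergence is uniform for each fixed order. The logarithm of the bi-Lipschitz constant must grow as $\varepsilon^{-1+o(1)}$, so the family of [15] is too small for this purpose. For the symmetric binary source, however, that family contains a metric whose triangle constant is optimal among asymptotically unbiased admissible metrics that depend only on the mismatch positions.

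We have not determined the logarithmic factor in Corollary 6.2, the rate of convergence in Theorem 5.2, or the best constant in Theorem 6.3(a).

## References

[1] G. Choquet and J. Deny, Sur l'équation de convolution $\mu=\mu*\sigma$, *C. R. Acad. Sci. Paris* 250 (1960), 799–801.

[2] L. Devroye, Exponential inequalities in nonparametric estimation, in *Nonparametric Functional Estimation and Related Topics*, Kluwer, 1991, 31–44.

[3] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

[4] P. Flajolet, M. Roux and B. Vallée, Digital trees and memoryless sources: from arithmetics to analysis, *DMTCS Proceedings*, AofA 2010.

[5] P. Grassberger, Estimating the information content of symbol sequences and efficient codes, *IEEE Trans. Inform. Theory* 35 (1989), 669–675.

[6] A. Kaltchenko and N. Timofeeva, Entropy estimators with almost sure convergence and an $O(n^{-1})$ variance, *Adv. Math. Commun.* 2 (2008), 1–13.

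[7] R. A. Macías and C. Segovia, Lipschitz functions on spaces of homogeneous type, *Adv. Math.* 33 (1979), 257–270.

[8] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989, 148–188.

[9] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, 1991.

[10] E. A. Timofeev, Existence of an unbiased entropy estimator for the special Bernoulli measure, *Model. Anal. Inform. Sist.* (2017).

[11] E. A. Timofeev, Statistical estimation of measure invariants, *St. Petersburg Math. J.* 17 (2006), 527–551.

[12] E. A. Timofeev, Bias of the nonparametric entropy estimator for Markov measures, *Zap. Nauchn. Sem. POMI* 384 (2010), 267–290.

[13] E. A. Timofeev, Selection of a metric for the nearest neighbor entropy estimators, *J. Math. Sci.* 203 (2014), 892–906.

[14] E. A. Timofeev, Existence of an unbiased consistent entropy estimator for the special Bernoulli measure, *Model. Anal. Inform. Sist.* (2019); see also [10].

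[15] E. Timofeev and A. Kaltchenko, Nearest-neighbor entropy estimators with weak metrics, arXiv:1205.5856 (2012).

[16] N. E. Timofeeva, Bias of the entropy estimator for symmetric Bernoulli measures and the weak metric, *Model. Anal. Inform. Sist.* 19:1 (2012), 52–59.
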